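# The Price of Redundancy in Model Pattern Recovery by the Generalized LASSO

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that we observe

$$Y=X\beta+\varepsilon,$$

where the design $X\in\mathbb R^{n\times p}$ is known, $\beta\in\mathbb R^p$ is unknown and the noise $\varepsilon$ is symmetric. Given $D\in\mathbb R^{m\times p}$, the generalized LASSO (Tibshirani and Taylor, 2011) minimizes

$$b\mapsto \tfrac12\|Y-Xb\|_2^2+\lambda\|Db\|_1. \tag{1}$$

Tardivel, Skalski, Graczyk and Schneider (2021) define the model pattern of $\beta$ through the subdifferential of the penalty at $\beta$. For (1) it carries the same information as $\operatorname{sign}(D\beta)$ (Ziegler, 2012, Section 7.3), so we call such a sign vector a *pattern*. They compare two properties.

- A pattern is *accessible* if a minimizer has this pattern for some response. Under uniform uniqueness, a thresholded estimator then recovers it once the signal is strong enough (their Theorem 4).
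- The pattern of $\beta$ satisfies the *path condition* if a minimizer has this pattern for $Y=X\beta$ and some $\lambda>0$. Otherwise (1) recovers it with probability at most $1/2$, however $\lambda$ is chosen (their Theorem 2).

### 1.1 Can a good design replace thresholding?

When $X$ is injective, every pattern is accessible. If the rows of $D$ are independent, a suitable design turns (1) into an orthogonal LASSO, and every pattern satisfies the path condition as well. In that case the gap between the two properties is due to the design.

We ask what happens when $D$ is redundant: *if the design can be chosen freely, with as many observations as we like, what proportion of the patterns can satisfy the path condition?* We give two answers.

i) Let $D$ be in general position with $d=m-p$ excess rows, and consider patterns with about $k$ non-null entries, where $3d\le k\ll m$. There is a sharp threshold at
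$$k=2d\log d.$$
Below it, almost all patterns violate the path condition, for every such $D$ and every $X$. Above it, almost all satisfy the condition for a suitable pair $(D,X)$ (Theorem 1). Thus it is the sparser patterns that require thresholding.

ii) For total variation on an image with $p$ pixels, the proportion is at most $2e^{-cp}$, for every design and all edge weights (Theorem 2).

### 1.2 Earlier results on the path condition

**A given design.** Vaiter et al. (2013) introduced the irrepresentability criterion for (1), and Graczyk et al. (2023) characterize the path condition for all polyhedral gauges. Following Nam et al. (2013), Vaiter et al. remark that their criterion should be large when the rows of $D$ are as independent as possible. Theorem 1 makes this precise, for all designs at once. Sharpnack et al. (2012) show failures of total variation on grids when $X$ is the identity.

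**Repairs.** Jia and Rohe (2012) precondition the LASSO, and Qian and Jia (2016) precondition one-dimensional total variation. Hejný et al. (2024) repair the fused LASSO by reweighting its penalty. Preconditioning changes $X$ and reweighting rescales the rows of $D$, so our negative results cover both.

**Thresholds.** Wainwright (2009) found the threshold $n=2k\log(p-k)$ for the LASSO with a standard Gaussian design. Kelner et al. (2021) give Gaussian designs for which every preconditioned $\ell_1$ penalty needs many observations. These obstructions disappear when $n$ is large, whereas ours do not involve $n$.

### 1.3 Notations

- For a sign vector $s$, $I$ is its support and $H=[m]\setminus I$. The matrix $D_H$ consists of the rows indexed by $H$.
- $\mathcal K=\ker(D')$ is the space of linear relations among the rows of $D$.
- $\langle a,z\rangle_L=\sum_{f\in L}a_fz_f$, and $\|\cdot\|$ is the Euclidean norm.
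- $D$ is *in general position* if any $p$ of its rows are independent. Equivalently, $\mathcal K$ has dimension $d=m-p$ and no non-null vector of $\mathcal K$ has $d$ null entries.

## 2 A necessary condition valid for every design

A pattern $s$ satisfies the path condition if and only if there are $u\in\mathbb R^m$ and $b\in\mathbb R^p$ with

$$u_I=s_I,\qquad \|u_H\|_\infty\le1,\qquad D_Hb=0,\qquad D'u=X'Xb. \tag{2}$$

This is known (Graczyk et al., 2023). It is the optimality condition of $\hat\beta=\beta-\lambda b$ for $Y=X\beta$. We say that the condition holds *strictly* if $\|u_H\|_\infty<1$ is possible. For injective $X$, strong enough signals with this pattern are then recovered without thresholding (Vaiter et al., 2013, Theorem 1).

Our negative results use only the following information about the design.

**Proposition 1.** *Fix $X$, $D$ and a support $I$. Let $e\in H$ be a row that is not spanned by the other rows of $D_H$. There is a vector $a_e\in\mathbb R^I$ such that:*

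*i) $\langle a_e,z\rangle_I=z_e$ for every $z\in\mathcal K$;*

*ii) $|\langle a_e,s\rangle_I|\le1$ for every pattern $s$ with support $I$ that satisfies the path condition.*

The design may influence $a_e$, but it cannot change the values of $a_e$ on $\mathcal K$.

**Example 1.** Let $X=D$, and let the columns of $K\in\mathbb R^{m\times d}$ form a basis of $\mathcal K$. If $K_I$ has rank $d$, set

$$\theta=(K_I'K_I)^{-1}K_I's_I,\qquad u_I=s_I,\qquad u_H=K_H\theta. \tag{3}$$

The vector $u-K\theta$ vanishes on $H$ and is orthogonal to $\mathcal K$. It therefore equals $Db$ with $D_Hb=0$, and $D'u=D'Db$. So the path condition holds strictly when $\|K_H\theta\|_\infty<1$.

Formula (3) regresses $k=|I|$ signs on $d$ variables. This explains the resemblance to Wainwright's threshold, with $k$ in the role of the sample size.

## 3 Sharp threshold for operators in general position

Let $s\in\{-1,0,1\}^m$ have independent entries, equal to $1$ and to $-1$ with probability $\rho/2$ each. We consider sequences of problems with

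$$d=m-p\to\infty,\qquad 3d/m\le\rho\le2/3,$$

and put

$$k=\rho m,\qquad \gamma=\frac{-m\log(1-\rho/2)}{d\log d}.$$

When $\rho\to0$, we have $\gamma\sim k/(2d\log d)$.

If $D$ is in general position, a support with $|I|>d$ carries $2\sum_{i<|I|-d}\binom{|I|-1}{i}$ patterns (Cover, 1965). Hence $s$ is a pattern with probability tending to one.

**Theorem 1** (Sharp threshold for the best design)**.**

*i) Suppose that $\limsup\gamma<1$. For every sequence of matrices $D$ in general position and every sequence of designs $X$,*
$$\mathbb P(s\text{ satisfies the path condition})\to0.$$

*ii) Suppose that $\liminf\gamma>1$. There are matrices $D$ in general position such that, for $X=D$,*
$$\mathbb P(s\text{ satisfies the path condition strictly})\to1.$$

*iii) The conclusion of ii) holds for $D$ with iid $\mathcal N(0,1)$ entries if $\liminf k/(2d\log m)>1$.*

Part i) is the main result. It assumes nothing about the rank or conditioning of $X$, or about the norms and angles of the rows of $D$. By iii), a Gaussian $D$ attains the optimal threshold when $\rho\to0$ and $\log m\sim\log d$. The range $k<3d$ is not covered.

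For $\rho=2/3$ all sign vectors are equally likely, which gives the following count.

**Corollary 1.** *Let $d\to\infty$ with $d\le 2m/9$, fix $\eta>0$, and put $d^*=\log(3/2)\,m/\log m$.*

- *If $d\ge(1+\eta)d^*$, the proportion of patterns satisfying the path condition tends to $0$ for all $D$ in general position and all $X$.*
- *If $d\le(1-\eta)d^*$, it tends to $1$ for some $D$ in general position and some $X$.*

A vanishing fraction of excess rows is therefore enough to make thresholding necessary for almost every pattern.

## 4 Total variation on images

The total variation operator is far from general position, but Proposition 1 still applies.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\|Db\|_1=\sum_{uv}w_{uv}|b_u-b_v|$, where the sum runs over the edges of a square grid with $p$ vertices and the weights are positive. For every design, the proportion of patterns satisfying the path condition is at most $2e^{-cp}$.*

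The theorem counts all patterns equally. It does not rule out a design suited to a restricted class of images.

## 5 Appendix

### 5.1 Facts from probability

**(F1)** If $\mathbb EZ=0$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, then $\mathbb P(Z\ge c\sqrt{\mathbb EZ^2})\ge c$, where $c>0$ depends only on $C$. This is the Paley–Zygmund inequality applied to $Z_+$, whose mean is $\mathbb E|Z|/2$.

**(F2)** (Kane, 2014.) Let $A\subset\{-1,1\}^M$ be an intersection of $r\ge2$ half-spaces, and let $\omega$ be uniform on the cube. The expected number of coordinates of $\omega$ whose flip changes membership in $A$ is $O(\sqrt{M\log r})$.

**(F3)** (Talagrand, 1995.) Let $\xi=(\xi_1,\dots,\xi_M)$ have independent vector components, each with range of diameter at most $\Delta$. For a non-empty closed convex set $C$, the convex distance inequality and Jensen's inequality give
$$\mathbb P(\xi\in C)\le\exp\big(-\mathbb E\operatorname{dist}(\xi,C)^2/(4\Delta^2)\big).$$

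### 5.2 Proof of Proposition 1

The linear space $\mathcal U=\{u:D'u\in X'X\ker(D_H)\}$ contains $\mathcal K$. Suppose that $u\in\mathcal U$ and $u_I=0$. Then $X'Xb=D_H'u_H$ for some $b$ with $D_Hb=0$. Multiplying by $b'$ gives $Xb=0$. Hence $D_H'u_H=0$, and so $u_e=0$.

On $\mathcal U$, the entry $u_e$ is therefore a linear function of $u_I$. Extend it to a linear form $a_e$ on $\mathbb R^I$. Statement i) holds because $\mathcal K\subset\mathcal U$, and ii) follows from (2). ∎

### 5.3 Proof of Theorem 1, parts ii) and iii)

ii) Split $[m]$ into $d$ blocks of size at least $\lfloor m/d\rfloor$, and let the columns of $K$ be their indicators. Both signs occur in every block, except with probability at most
$$2d(1-\rho/2)^{\lfloor m/d\rfloor}\le3d^{1-\gamma}\to0.$$
For such an $s$, each entry of $u_H$ in (3) is the mean of the non-null signs in a block, so $\|u_H\|_\infty<1$.

These finitely many strict inequalities persist under a small perturbation of $K$. Choose one that makes any $d$ rows independent, and let the columns of $D$ be a basis of $\operatorname{col}(K)^\perp$.

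iii) The space $\mathcal K$ is uniformly distributed, so we may take $K$ with iid $\mathcal N(0,1)$ entries. With probability tending to one, $\|K_I's_I\|^2\sim kd$. Since $k/d\to\infty$, the least eigenvalue of $K_I'K_I$ is also $(1+o(1))k$. Thus $\|\theta\|^2\le(1+o(1))d/k$.

Given $s$ and $K_I$, the entries of $K_H\theta$ are $\mathcal N(0,\|\theta\|^2)$. A union bound over at most $m$ entries concludes. ∎

### 5.4 Proof of Theorem 1, part i)

We construct many vectors of $\mathcal K$ that leave the unit cube in exactly one coordinate. Each forces a violation of Proposition 1 ii) with small probability. We then show that one of these violations occurs with probability tending to one. Put $\tau=(\log d)^{-2}$.

**Lemma 1.** *Fix $\delta\in(0,1)$. Let $d\to\infty$ and $m=O(d\log d)$. Let $\mathcal K\subset\mathbb R^m$ have dimension $d$ and contain no non-null vector with $d$ null entries. For large $d$ and $N=\lfloor d^{1-\delta}\rfloor$, there are $z^1,\dots,z^N\in\mathcal K$, disjoint sets $L_j\subset[m]$ and indices $e_j\in L_j$ such that:*

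*a) $z^j_{e_j}>1$, and $|z^j_f|\le1$ for $f\ne e_j$;*

*b) $z^j$ vanishes on $L_i$ for $i\ne j$, and $|z^j_f|\le\tau$ outside $L_j$;*

*c) $\|z^j\|^2\le(1+\delta)m/d$, and $\max_{i\ne j}|\langle z^i,z^j\rangle|\to0$.*

*Proof.* A subspace of dimension $d'$ contains a vector $x$ with $\|x\|_\infty=1$ and $\|x\|^2\le m/d'$. To find it, normalize the column of the orthogonal projector that has the largest diagonal entry. Repeating this in orthogonal complements gives $\lfloor d/\log d\rfloor$ orthogonal vectors of $\mathcal K$, each with $\|x\|_\infty=1$ and $\|x\|^2\le(1+o(1))m/d$.

Draw $x^1,\dots,x^{2N}$ independently and uniformly from these vectors. The set $L_j=\{f:|x^j_f|>\tau/2\}$ has $O(\log^5d)$ elements. Let $V_j$ consist of the vectors of $\mathcal K$ that vanish on all $L_i$ with $i\ne j$. This space is independent of $x^j$ and has codimension $O(N\log^5d)$ in $\mathcal K$. By Bessel's inequality,
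$$\mathbb E\operatorname{dist}(x^j,V_j)^2=O(d^{-\delta}\log^7d).$$

For some draw, therefore, $N$ of the indices have $\operatorname{dist}(x^j,V_j)\le d^{-\delta/3}$. Keep these indices and let $z^j$ be the projection of $x^j$ on $V_j$. It has no zero on $L_j$ and vanishes on the other $L_i$. So the retained sets are disjoint, and the retained $x^j$ are distinct, hence orthogonal. This gives b) and c) with room to spare.

The $2N$ sets have fewer than $d$ elements in total, so the entries on $L_j$ of a vector of $V_j$ can be prescribed freely. An arbitrarily small perturbation within $V_j$ thus makes the largest absolute entry of $z^j$ unique. Multiplying by a scalar $\pm(1+o(1))$ gives a). ∎

The next lemma is a form of the half-space estimate of Dyer, Füredi and McDiarmid (1992).

**Lemma 2.** *For each $\delta>0$ there is $c_\delta>0$ such that, for uniform signs $s$, every vector $a$ and every $z$ with $\|z\|_\infty\le1$,*
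$$\mathbb P(\langle a,s\rangle\ge\langle a,z\rangle)\ge c_\delta\prod_f(1-z_f^2/2)^{1+\delta}.$$

*Proof.* Let $h(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. Then
$$-\log(1-t^2/2)-h(t)=\sum_{r\ge2}\Big(\frac1{r2^r}-\frac1{2r(2r-1)}\Big)t^{2r}.$$
The coefficients are positive for $r=2,3$, negative afterwards, and sum to zero. So the series is non-negative on $[-1,1]$, and it suffices to prove the lower bound $c_\delta\exp(-(1+\delta)\sum_fh(z_f))$.

Choose $t_0<1$ with $(1+\delta)h(t_0)\ge\log2$. Where $|z_f|>t_0$, we require $a_fs_f=|a_f|$, which has probability at least $1/2$ per coordinate.

On the other coordinates, let $Q$ be the law of independent signs with mean $z$, and let $h_0$ be the sum of their values $h(z_f)$. By (F1), $Q(\langle a,s-z\rangle\ge0)\ge c$. Under $Q$, the variable $\log(dQ/d\mathbb P)$ has mean $h_0$ and variance at most $Ch_0$. Here all constants depend only on $\delta$.

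By Chebyshev's inequality, with $Q$-probability at least $c/2$ we have both $\langle a,s-z\rangle\ge0$ and $\log(dQ/d\mathbb P)\le(1+\delta)h_0+C'$. Changing measure concludes. ∎

The violations need not be independent, because the design controls the vectors $a_e$ outside $\mathcal K$. The following lemma handles this.

**Lemma 3.** *Let $d\to\infty$ and fix $\eta>0$. Let $s$ be uniform on $\{-1,1\}^\Omega$, where $\Omega$ is the disjoint union of possibly empty sets $L_1,\dots,L_N,T$. Let $z^j,a^j\in\mathbb R^\Omega$, and put*
$$G_j=\{s:\langle a^j,s\rangle_{L_j}\ge\langle a^j,z^j\rangle_{L_j}\},\qquad q_j=\mathbb P(G_j).$$
*Assume, uniformly in $i\ne j$, that:*

1. *$z^j$ is supported in $L_j\cup T$, $\|z^j_T\|_\infty\le\tau$, $\|z^j\|^2=O(\log d)$ and $\langle z^i,z^j\rangle=o(1)$;*
2. *$\langle a^j,z^j\rangle>1$ and $\langle a^j,z^i\rangle=0$;*
3. *$Nq_j\exp(-\|z_T^j\|^2/2)\ge d^\eta$.*

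*Then the event $A=\{\max_j|\langle a^j,s\rangle|\le1\}$ has probability tending to $0$.*

*Proof.* Fix an integer $M\ge2$. Until Step 4, implied constants may depend on $M$. By adding coordinates on which all the vectors vanish, we may assume $|T|\ge M$.

**Step 1: tilting the signs in $M$ random directions.** This is a soft covering argument in the spirit of Wyner (1975). Consider the probability densities
$$\Lambda_j(s)=q_j^{-1}\mathbf 1_{G_j}(s)\prod_{f\in T}(1+z^j_fs_f).$$

For distinct $j_1,\dots,j_M$ and $\omega\in\{-1,1\}^M$, define a law $Q_\omega$ as follows. On $L_{j_i}$, the vector $\omega_is$ is uniform conditioned on $G_{j_i}$. Every other coordinate $f$ has mean $\sum_i\omega_iz_f^{j_i}$. These blocks and coordinates are independent. Uniformly in $s$,

$$\prod_{i=1}^M\Lambda_{j_i}(\omega_is)=(1+o(1))\frac{dQ_\omega}{d\mathbb P}(s). \tag{4}$$

Indeed, on the common support of the two sides, the logarithm of their ratio is $\sum_{i<l}\omega_i\omega_l\langle z^{j_i},z^{j_l}\rangle+O(\tau\log d)$. The same computation with two factors gives $\mathbb E\Lambda_i\Lambda_j=1+o(1)$ for $i\ne j$.

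Under the density $\Lambda_j$, the variable $\log(q_j\Lambda_j)$ has mean $\|z^j_T\|^2/2+o(1)$ and variance $O(\log d)$. By assumption 3, the truncation $\Lambda_j\mathbf 1\{\Lambda_j\le Nd^{-\eta/2}\}$ therefore has mean $1-o(1)$.

Take $M$ disjoint groups of $\lfloor N/M\rfloor$ indices. The average of the truncated densities over a group has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in probability. The same holds with $-s$ in place of $s$.

Draw $j_i$ uniformly from group $i$, and draw $\omega$ uniformly. For all $s$ outside a set of probability $o(1)$, the left side of (4) has average at least $1/2$ over these draws. Hence

$$\mathbb P(A)\le2\,\mathbb E_{j_1,\dots,j_M,\omega}\,Q_\omega(A)+o(1). \tag{5}$$

**Step 2: coordinates shared by many $a^j$.** Since $N\ge d^\eta$, the Gram matrix of the $z^j$ has operator norm $o(N)$. Choose $\zeta\to0$, with $\zeta\ge1/\log d$, such that this norm is at most $\zeta^8N$.

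Let $E_j$ list the $M$ coordinates outside $L_j$ where $|a^j_f|$ is largest. Let $B$ be the set of coordinates that belong to more than $\zeta N$ lists, so that $|B|\le M/\zeta$. Write $\sigma_j$ for the norm of $a^j$ on $\Omega\setminus(L_j\cup B)$. We claim that all but $\zeta N$ indices satisfy

$$|\langle a^j,z^j\rangle_B|\le\sqrt{2M}\,\zeta^3\sigma_j. \tag{6}$$

Let $P$ be the orthogonal projector on the row space of the matrix with columns $z^1_B,\dots,z^N_B$. Its trace is at most $|B|$, so $P_{jj}\le M/(\zeta^2N)\le1/2$ for all but $\zeta N$ indices. For such a $j$, set
$$x=\sum_{i\ne j}\frac{P_{ij}}{1-P_{jj}}z^i.$$
Then $x_B=z^j_B$. The squared coefficients sum to $P_{jj}/(1-P_{jj})$, so $\|x\|^2\le2M\zeta^6$. Moreover, $x$ vanishes on $L_j$ and is orthogonal to $a^j$. Therefore $\langle a^j,z^j\rangle_B=-\langle a^j,x\rangle_{\Omega\setminus(L_j\cup B)}$, which proves (6).

With probability $1-o(1)$, the indices drawn in Step 1 have the following properties:

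- each satisfies (6);
- their lists are pairwise disjoint outside $B$;
- their blocks $L_{j_i}$ meet neither $B$ nor any of their lists;
- for each $i$, the squared norm of $a^{j_i}$ on the other selected blocks is at most $\sigma_{j_i}^2/4$.

The second property follows from the definition of $B$. The last two follow from the disjointness of the blocks and Markov's inequality.

Fix such indices and rename them $1,\dots,M$. We can choose distinct $f_i\in E_i$ with
$$|a^i_{f_i}|\ge|a^i_f|\quad\text{for all }f\notin L_i\cup B.$$
If $E_i\not\subset B$, take the coordinate of $E_i\setminus B$ with the largest absolute entry. For the lists contained in $B$, choose distinct representatives greedily.

**Step 3: splitting $s$ into $M$ pieces.** Let $U$ consist of the coordinates outside $B$, $\{f_1,\dots,f_M\}$ and $L_1\cup\dots\cup L_M$. Assign each of them independently and uniformly to one of $M$ classes $U_1,\dots,U_M$.

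Given the classes, draw independent vectors $v^1,\dots,v^M$. The vector $v^i$ is supported on $L_i\cup U_i\cup\{f_i\}$ and has three independent parts:

- on $L_i$, it is uniform conditioned on $G_i$;
- on $U_i$, it has independent signs with means $Mz^i_f$;
- at $f_i$, it is a symmetric sign.

Let $v^0$ have independent symmetric signs on the rest of $B$. Then

$$s=v^0+\sum_{i=1}^M\omega_iv^i \tag{7}$$

has law $Q_\omega$, except that the means on $B\cup\{f_1,\dots,f_M\}$ are zero. The resulting error in total variation is $O(\tau/\zeta)=o(1)$.

Let $\mu_i$ and $\nu_i^2$ be the mean and variance of $Z_i=\langle a^i,v^i\rangle_{U_i\cup\{f_i\}}$ given the classes. We claim that, with probability $1-o(1)$,

$$|\mu_i-\langle a^i,z^i\rangle_T|\le\zeta^{3/2}\sigma_i\qquad\text{and}\qquad\nu_i\ge\zeta\sigma_i. \tag{8}$$

For the first bound, $\mu_i=M\langle a^i,z^i\rangle_{U_i}$ has expectation $\langle a^i,z^i\rangle_U$ and variance at most $M\tau^2\sigma_i^2$. By (6), this expectation differs from $\langle a^i,z^i\rangle_T$ by $O((\zeta^3+\tau)\sigma_i)$. Since $\tau\le\zeta^2$, Chebyshev's inequality gives the bound.

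The second bound is immediate if $|a^i_{f_i}|\ge\zeta\sigma_i$. Otherwise all entries counted in $\sigma_i$ are smaller than $\zeta\sigma_i$ in absolute value, and $\|a^i_U\|^2\ge\sigma_i^2/2$. Then $\|a^i_{U_i}\|^2$ has mean at least $\sigma_i^2/(2M)$ and variance at most $\zeta^2\sigma_i^4$. Chebyshev's inequality again applies, because $\nu_i^2\ge(1-M^2\tau^2)\|a^i_{U_i}\|^2$.

Fix classes satisfying (8) for all $i$. For large $d$, (F1) applies to $Z_i-\mu_i$ with an absolute constant $c$. So, independently for each $i$ and with probability at least $c$, we have $Z_i\ge\langle a^i,z^i\rangle_T$. In that case, by the definition of $G_i$,
$$\langle a^i,v^i\rangle\ge\langle a^i,z^i\rangle>1.$$
Call such an index *decisive*. By Hoeffding's inequality, at least $cM/2$ indices are decisive, except with probability at most $e^{-c^2M/2}$.

**Step 4: flipping the pieces.** The vectors $v^0,\dots,v^M$ are independent of $\omega$. Fix them, and let $A'$ be the set of $\omega$ for which the vector (7) satisfies $|\langle a^i,s\rangle|\le1$ for $i=1,\dots,M$. This set is an intersection of $2M$ half-spaces.

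Flipping $\omega_i$ for a decisive $i$ changes $\langle a^i,s\rangle$ by more than $2$, so it sends every point of $A'$ out of $A'$. If at least $cM/2$ indices are decisive, (F2) gives $\mathbb P(A')\le C\sqrt{(\log M)/M}$ with $C$ absolute. By (5),
$$\limsup\mathbb P(A)\le2C\sqrt{(\log M)/M}+2e^{-c^2M/2}.$$
Letting $M\to\infty$ completes the proof. ∎

*Proof of Theorem 1 i).* Choose $\delta\in(0,1/4)$ such that $(1+\delta)^4\gamma\le1-4\delta$ for large $d$.

We first reduce the number of rows. Put $\rho_1=\max(\rho,\delta)$. Generate the support in two rounds: mark each row with probability $\rho/\rho_1$, then put each marked row in $I$ with probability $\rho_1$. With probability tending to one, the number $m_1$ of marked rows satisfies $d\le m_1\le(1+\delta)m\rho/\rho_1$. Since $-\log(1-\delta/2)\le(1+\delta)\delta/2$, this implies

$$(1-\rho_1/2)^{m_1/d}\ge d^{-(1+\delta)^2\gamma}. \tag{9}$$

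In particular, $m_1=O(d\log d)$. Condition on such a marked set and apply Lemma 1 to the restriction of $\mathcal K$ to it. Let $T$ be the set of marked rows outside all the $L_j$, and define
$$W_j=\mathbf 1\{e_j\notin I\}\;e^{-\rho_1\|z^j_T\|^2/2}\prod_{f\in (L_j\setminus\{e_j\})\cap I}\big(1-(z^j_f)^2/2\big)^{1+\delta}.$$

These variables are independent and lie in $[0,1]$. We have $e^{-\rho_1/2}\ge1-\rho_1/2$, and $1-\rho_1t/2\ge(1-\rho_1/2)^t$ for $t\in[0,1]$. Together with Jensen's inequality and (9), this gives
$$\mathbb EW_j\ge\tfrac13(1-\rho_1/2)^{(1+\delta)\|z^j\|^2}\ge\tfrac13d^{4\delta-1}.$$

With probability tending to one, $I$ therefore has the following three properties.

- $\sum_jW_j\ge d^{2\delta}$, by Chebyshev's inequality.
- $|I|\ge d$, so the rows of $D_H$ are independent.
- $\langle z^i,z^j\rangle_{T\cap I}=\rho_1\langle z^i,z^j\rangle_T+o(1)$ uniformly in all $i,j$, including $i=j$. This follows from Hoeffding's inequality and a union bound, since $\sum_{f\in T}(z_f^iz_f^j)^2=O((\log d)^{-3})$.

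Fix such an $I$ and sort the $W_j$ in decreasing order. For some $N'$, each of the $N'$ largest satisfies $N'W_j\ge d^{2\delta}/(1+\log N)$. Keep these indices. For each of them $e_j\in H$, so Proposition 1 provides $a^j=a_{e_j}$ with $\langle a^j,z^i\rangle_I=z^i_{e_j}$.

We apply Lemma 3 to these $N'$ indices, with $\Omega=I$, blocks $L_j\cap I$ and vectors $z^j_I$. Assumptions 1 and 2 follow from Lemma 1 and the third property above. Lemma 2 gives
$$q_j\exp(-\|z^j_{T\cap I}\|^2/2)\ge(c_\delta-o(1))W_j,$$
so assumption 3 holds with $\eta=\delta$.

Given $I$, the probability that $|\langle a^j,s\rangle_I|\le1$ for all retained $j$ thus tends to zero, uniformly over these supports. By Proposition 1 ii), so does the probability of the path condition. ∎

### 5.5 Proof of Theorem 2

**A local obstruction.** In a block of the grid with 4 rows and 5 columns, keep the boundary and the middle column. This is an induced subgraph with 16 vertices. It consists of three paths, of lengths $(\ell_1,\ell_2,\ell_3)=(3,7,7)$, joining the same two vertices. Orient the three paths in the same direction.

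Let $c_t$ be the least weight on path $t$. Choose $t_0$ minimizing $c_t(\ell_t-1)/\ell_t$, and call the minimum $\mu$. We call the other two paths *free*.

Send a flow $\mu(\ell_t-2)/(\ell_t-1)$ along each free path, and return it along path $t_0$. Since $\sum_t(\ell_t-2)/(\ell_t-1)=13/6$, the returning flow equals $c_{t_0}+\mu/6$. Dividing by the edge weights, and changing the overall sign if needed, gives $z\in\mathcal K$ such that:

- $z_e\ge10/9$ on a lightest edge $e$ of path $t_0$;
- $|z_f|\le1-2/\ell_t$ on each free path $t$.

Let $\Xi$ be the set of $\pm1$ vectors on the free paths that are non-constant on each path. The convex hull of the non-constant vectors in $\{-1,1\}^\ell$ contains $(1-2/\ell)[-1,1]^\ell$. Indeed, a constant vertex of this cube is an average of vectors with one opposite sign, and every other vertex lies between two opposite non-constant vectors.

On the free paths, $z$ is therefore the mean of a probability distribution $\pi$ on $\Xi$. Put $\psi(x)=|\Xi|(\pi(x)-\pi(-x))/2$. For $\xi$ uniform on $\Xi$,

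$$\mathbb E\psi(\xi)=0,\qquad\mathbb E|\psi(\xi)|\le1,\qquad\mathbb E[\psi(\xi)\xi]=z_{\rm free}. \tag{10}$$

Moreover, $|\psi|\le C_0$ and $\operatorname{Cov}(\xi)\succeq c_0\mathrm{Id}$, for absolute positive constants $C_0$ and $c_0$.

**Many independent obstructions.** We may assume that $p$ is large. Place at least $p/40$ pairwise non-adjacent copies of the subgraph in the grid, and draw a pattern uniformly. Call a copy *active* if its null edges are exactly those of its path $t_0$, and the signal increases along every edge leaving the copy.

By lowering the values on a copy far enough, we can make it active with any prescribed element of $\Xi$. This changes only the at most 64 edges that touch it. Given all other signs, the copy is thus active with probability at least $3^{-64}$. Hence, outside an event of probability at most $e^{-c_1p}$, the number $M$ of active copies is at least $c_1p$, with $c_1>0$ absolute.

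Condition on the set of active copies and on all signs outside their free paths. The support is then fixed, and the remaining signs $\xi=(\xi_1,\dots,\xi_M)$ are independent and uniform on their sets $\Xi$.

The edge $e$ of an active copy lies on no cycle of null edges, so Proposition 1 applies to it. It yields a matrix $R$ with $M$ rows and a vector $r$ such that the path condition implies
$$\xi\in C:=\{x:\|Rx+r\|_\infty\le1\}.$$
Put $\Psi=(\psi_j(\xi_j))_{j\le M}$. By (10) and Proposition 1 i), the matrix $\mathbb E[R\xi\Psi']$ is diagonal with entries at least $10/9$.

**Distance to $C$.** We may assume that $C$ contains a point $x_0$. By (F3), it remains to show that $\mathbb E\operatorname{dist}(\xi,C)^2\ge c_2M$ for an absolute $c_2>0$. Fix a small absolute $\alpha>0$ and put $t=4/\sqrt{c_0\alpha}$.

Suppose first that at least $\alpha M$ singular values of $R$ exceed $t$. Let $Q$ project on the corresponding right singular vectors. Every $x\in C$ satisfies $\|Q(x-x_0)\|\le2\sqrt M/t$, whereas $\mathbb E\|Q(\xi-x_0)\|^2\ge c_0\alpha M$. So $\mathbb E\operatorname{dist}(\xi,C)^2\ge c_0\alpha M/4$.

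Otherwise, let $P$ project on the left singular vectors whose singular values are at most $t$. Then $\operatorname{tr}P\ge(1-\alpha)M$, and
$$\tfrac{10}9(1-\alpha)M\le\mathbb E\langle P\Psi,R\xi+r\rangle\le\mathbb E\|P\Psi\|_1+tC_0\sqrt M\;\mathbb E\operatorname{dist}(\xi,C).$$
Also,
$$\mathbb E\|P\Psi\|_1\le M+\sqrt M\,\mathbb E\|\Psi-P\Psi\|\le(1+C_0\sqrt\alpha)M.$$
For small enough $\alpha$, these inequalities give $\mathbb E\operatorname{dist}(\xi,C)\ge c_3\sqrt M$ with $c_3>0$ absolute, as required. ∎
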